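# Limits on the Parallel Approximation of the V-BLAST Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The V-BLAST permutation orders the $n$ columns of a matrix so that the smallest diagonal element of its $R$ factor is as large as possible. Recent exact and approximate algorithms for it have a critical path of length $\Theta(n\log n)$. We ask whether a cruder approximation admits a much shorter critical path. In general it does not. Consider exact-arithmetic algorithms that use the four arithmetic operations, square roots and comparisons, perform polynomial work, and keep nonzero magnitudes between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. We prove that they need a critical path of length $\Omega(n/\log n)$, even if they are randomized and may lose a factor of $2^n$. For matrices with condition number at most a fixed $\kappa>1$, we find a sharp threshold, the square root of Specht's ratio at $\kappa^2$. Every larger approximation factor is achievable with a polylogarithmic critical path and nearly cubic work, and achieving any smaller factor is P-hard. The same threshold holds unconditionally for tournaments that use a fixed binary tree, a large enough block size, and decisions based on inner products.

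## 1. Introduction

Receivers in wireless systems solve integer least-squares problems $\min_x\|Ax-y\|_2$, where $A$ is $m$-by-$n$ with full column rank and the elements of $x$ come from a discrete set. A typical solver factors a column permutation of the matrix, $AP=QR$, and resolves the unknowns from last to first. Small diagonal elements of $R$ make this process sensitive to noise. The V-BLAST permutation [20] maximizes

$$R(A,P)=\min_i|R_{i,i}|\quad\text{where } AP=QR .$$

We call $P$ *$\rho$-approximate* if $R(A,P)\ge\max_{P'}R(A,P')/\rho$.

Pelleg, Avron, and Toledo [15] initiated the study of the *span*, or critical path, of V-BLAST algorithms. They gave an exact algorithm based on Householder reflections and a randomized approximate one based on sketching. Both have span $\Theta(n\log n)$. Their approximation reduces data movement, but it does not shorten the critical path.

This raises a question that does not seem to have been studied: how much quality must we give up to obtain a short critical path? Linear algebra is not the obstacle, because inverses and determinants can be computed with span $O(\log^2 n)$ [6]. We give a three-part answer.

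First, on general matrices even a very poor approximation requires nearly linear span. We prove a bound of $\Omega(n/\log n)$ for exact-arithmetic algorithms with polynomial work and a polynomial exponent range. The bound allows square roots, comparisons and randomization, and it uses no complexity assumption. In this model, the span achieved in [15] cannot be improved by more than a factor $O(\log^2n)$.

Second, for matrices with condition number at most a fixed $\kappa>1$, the answer changes at

$$\rho_*(\kappa)=\sqrt{\sigma(\kappa^2)},\qquad \sigma(h)=\max_{0\le\theta\le1}\frac{1+\theta(h-1)}{h^\theta}=\frac{(h-1)\,h^{1/(h-1)}}{e\ln h}.$$

The function $\sigma$ is Specht's ratio [16], the sharp constant in the reverse inequality between the arithmetic and geometric means. For $\rho>\rho_*(\kappa)$ we give a deterministic algorithm with polylogarithmic span. For $\rho<\rho_*(\kappa)$ the problem is P-hard, even for sparse matrices with bounded integer entries.

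Third, [15] closes by asking whether tournaments can approximate V-BLAST. We settle this for tournaments on fixed binary trees that decide using inner products. Keeping the shortest columns achieves every factor above $\rho_*(\kappa)$. Once the block size exceeds a constant, no rule achieves a given factor below $\rho_*(\kappa)$ on all large matrices.

Section 2 reviews V-BLAST and earlier work. Section 3 proves the lower bound on the span. Section 4 presents the parallel algorithm, and Section 5 proves the matching hardness result. Section 6 treats tournaments, and Section 7 concludes.

## 2. Background

### 2.1 Orderings and Their Pivots

All matrices in this article are real. Following Chang and Paige [4], we work with a matrix $L$ such that $L^TL=M=(A^TA)^{-1}$, for example $L=R^{-T}$. Let $l_j$ be its columns. For a set $S$ of indices and $j\notin S$, define

$$v(j\mid S)=\operatorname{dist}\bigl(l_j,\operatorname{Span}(l_i:i\in S)\bigr)^2=\min\{x^TMx:\ x_j=1,\ x_i=0\text{ for } i\notin S\cup\{j\}\}.$$

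This is the ratio of the principal minors of $M$ on $S\cup\{j\}$ and on $S$. It is also a diagonal element of the Schur complement $M/S=(A_U^TA_U)^{-1}$, where $A_U$ holds the columns of $A$ outside $S$.

We describe a permutation by its *selections* $c_1,\dots,c_n$, where column $c_1$ is placed last, $c_2$ second to last, and so on. Its *pivots* are

$$v(c_i\mid c_1,\dots,c_{i-1})=R_{n-i+1,n-i+1}^{-2}.$$

The *cost* of an ordering is its largest pivot, and $\operatorname{opt}(M)$ is the least possible cost. An ordering is $\rho$-approximate exactly when its cost is at most $\rho^2\operatorname{opt}(M)$. V-BLAST always selects the smallest available pivot, and its cost is $\operatorname{opt}(M)$ [20].

Enlarging $S$ cannot increase $v(j\mid S)$. Hence, for every proper subset $S$,

$$\min_{j\notin S}v(j\mid S)\le\operatorname{opt}(M/S)\le\operatorname{opt}(M).\tag{1}$$

The first inequality considers only the first pivot of $M/S$. For the second, restrict an optimal ordering to the complement of $S$.

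### 2.2 Earlier Work on Parallel Complexity

The algorithms of Hassibi [10], of Chang and Paige [4], and of Benesty, Huang, and Chen [2] compute V-BLAST with cubic work. The best span bound that [15] finds among them is $\Theta(n\log n)$, for the downdating algorithm of [2]. We know of no earlier lower bound on the span of the problem itself.

Vavasis [19] proved that Gaussian elimination with pivoting is P-complete. Leoncini, Manzini, and Margara [12] did the same for the Householder and Givens QR algorithms. Those results concern reproducing the output of a given algorithm, whereas we allow any permutation of adequate quality. The critical-path bounds of Cosnard and Robert [5] are restricted to algorithms built from Givens rotations.

The closest precedent for our threshold is due to Anderson and Mayr [1]. They showed that the largest minimum degree of a subgraph can be approximated in NC within any factor above 2, and within no factor below 2 unless $\mathrm P=\mathrm{NC}$. We borrow their overall plan: remove a constant fraction of the items in each round, and simulate monotone circuits to prove hardness. The new difficulty is to simulate a circuit, with no loss in the gap, inside a prescribed spectral interval.

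Section 3 uses three known techniques. Kung [11] bounded parallel time by the degree of a rational function. Mulmuley [13] obtained parallel lower bounds from parametrized families of inputs with many breakpoints. Paturi and Saks [14] and Telgarsky [18] replaced nonsmooth gates by rational approximations.

### 2.3 A Model of Span

A *circuit* is an acyclic network whose nodes are entries of $A$, real constants, or operations. The operations are:

- signed sums of any number of operands;
- products and quotients of two operands;
- square roots;
- *tests*, which return 1 on a positive operand and 0 otherwise.

The outputs are the $n^2$ entries of $P$. The *work* $W$ is the number of nodes and edges, and the *span* $T$ is the length of the longest path. A randomized circuit is a probability distribution over circuits. Boolean operations, finding a minimum, and data-dependent moves all take constant span in this model.

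Arithmetic is exact. A circuit *stays in range* $E\ge1$ on an input if all its operations are defined and every nonzero value has magnitude in $[2^{-E},2^E]$. In other words, no overflow or underflow occurs.

For example, Gauss–Jordan inversion of $A^TA$ followed by the downdating algorithm has polynomial work and span $O(n)$ in this model. On integer matrices with polynomially many bits, its values are rational numbers with polynomially many bits, so it stays in polynomial range.

## 3. A Nearly Linear Lower Bound on the Span

**Theorem 1.** *For every $\rho\ge1$ and $n\ge17$ there is a finite set of nonsingular $n$-by-$n$ integer matrices, whose entries have $O(n^2\log(\rho n))$ bits, with the following properties. Consider a randomized circuit with work at most $W$ and span at most $T$.*

*(a) Suppose that on each matrix in the set, with probability at least $2/3$, the circuit stays in range $E$ and returns a $\rho$-approximate permutation. Then*
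$$T=\Omega\bigl(n/\log(WE)\bigr).$$

*(b) Suppose that the circuit has no square roots and that on each matrix in the set it returns a $\rho$-approximate permutation with probability at least $2/3$. Then, with no restriction on the range, $T=\Omega(\sqrt{n/\log W})$.*

*All implied constants are absolute.*

For polynomial $W$ and $E$, part (a) is within a factor $O(\log n)$ of the upper bound in Section 2.3. The factor $\rho$ affects only the length of the entries, which remains polynomial for $\rho=2^n$.

The proof needs two lemmas. The first constructs a line of matrices on which every good ordering spells out the digits of the parameter. Let $r=\lfloor (n-1)/2\rfloor$ and $B=\lceil3\rho\sqrt{4r+1}\rceil+3$. For $\beta\in\{0,1\}^r$, let

$$t(\beta)=\sum_{i=1}^r\beta_iB^{1-i}.$$

We label $2r$ of the columns by pairs $(i,s)$ with $1\le i\le r$ and $s\in\{0,1\}$.

**Lemma 2.** *There is an $n$-by-$n$ family $A(t)=A_0+tA_1$ such that for every $\beta$, the matrix $A(t(\beta))$ is nonsingular and has integer entries with $O(n^2\log B)$ bits. Every $\rho$-approximate ordering of this matrix begins with the selections $(1,\beta_1),\dots,(r,\beta_r)$.*

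*Proof.* Suppose first that $n=2r+1$, and denote the standard basis by $e_0,\dots,e_r,f_1,\dots,f_r$. Put $y_0=te_0$, $y_i=e_i$ for $i\ge1$, and $\delta=B^{-r-2}$. Let $L(t)$ have the columns

$$l_{i,s}=y_i-By_{i-1}+s(Be_0+\delta f_i),\qquad l_*=e_0+Be_r .$$

This matrix is nonsingular for $t\ge0$. Indeed, only $l_{i,1}$ has an $f_i$ component, so no linear dependency involves it. The columns $l_{i,0}$ are independent and are orthogonal to $e_0+t\sum_{i\ge1}B^ie_i$. The inner product of that vector with $l_*$ is $1+B^{r+1}t>0$.

Let $A(t)$ be the transposed adjugate of $B^{r+2}L(t)$. The parameter occurs in only one row of $L(t)$, so $A(t)$ is affine in $t$. At $t=t(\beta)$, the matrix $B^{r+2}L(t)$ has integer entries with $O(n\log B)$ bits, which gives the bound on the entries of $A(t)$. Since $(A^TA)^{-1}$ is a positive multiple of $L^TL$, we may compute the pivots from $L$.

Fix $t=t(\beta)$ and define $t_0=t$ and $t_i=B(t_{i-1}-\beta_i)$. Then $0\le t_i\le2$ and $t_r=0$.

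We first show that $\operatorname{opt}(L^TL)\le9$. Select $(1,\beta_1),\dots,(r,\beta_r)$, then $l_*$, and then the rest. Define $u_0=0$ and $u_i=l_{i,\beta_i}+Bu_{i-1}$. By induction,

$$u_i=y_i-t_ie_0+\xi_i,\qquad \xi_i=\delta\sum_{j\le i}\beta_jB^{i-j}f_j,\qquad\|\xi_i\|\le2B^{-3}.$$

For $i\le r$, pivot $i$ is at most $\|u_i\|^2<9$. The pivot of $l_*$ is at most $\|z\|^2<9$, where $z=l_*-Bu_r=e_0-B\xi_r$. The remaining pivots are below 9 because

$$l_{i,1}-l_{i,0}-Bz=\delta f_i+B^2\xi_r$$

has norm at most $\delta+2/B$.

Now suppose that a $\rho$-approximate ordering has begun with $(1,\beta_1),\dots,(i,\beta_i)$, where $0\le i<r$. Its next column must lie within distance $3\rho$ of the span of these selections. Let $w=e_0+\sum_{j=1}^it_je_j$, so that $\|w\|^2\le4r+1$. Then

$$w^Tl_{j,s}=B(s-\beta_j)\quad(j\le i),\qquad w^Tl_{i+1,s}=B(s-\beta_{i+1})-t_{i+1}.$$

Thus $w$ is orthogonal to the selected columns. Every column $(j,1-\beta_j)$ with $j\le i+1$ is therefore at distance at least $(B-2)/\sqrt{4r+1}>3\rho$ from their span.

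The vectors $e_{i+1},\dots,e_r$ are also orthogonal to the selected columns. The column $l_*$ and each column $(j,s)$ with $j\ge i+2$ have a component of magnitude $B>3\rho$ along one of these vectors. The next selection must therefore be $(i+1,\beta_{i+1})$.

If $n=2r+2$, add a coordinate $f_0$ and a column $l_*+\delta f_0$. This column is excluded from the first $r$ selections just as $l_*$ is, and its pivot after $l_*$ is at most $\delta^2$. ∎

The second lemma says that a circuit with a short span is close to a rational function of low degree. The degree of a rational function is the larger of the degrees of its numerator and denominator.

We use the following theorem, due to Newman for $\alpha=1$; see Stahl [17] for all $\alpha>0$. For each $\alpha>0$ there are $C,c>0$ such that, for every $k$, some rational function of degree at most $k$ is within $Ce^{-c\sqrt k}$ of $|x|^\alpha$ on $[-1,1]$.

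**Lemma 3.** *Suppose that the inputs of a circuit with work $W$ and span $T$ are affine functions of $t$. For every node there is a rational function $F$ of degree $(WE)^{O(T)}$ such that $F(t)$ is within $1/8$ of the value of the node at every $t$ at which the circuit stays in range $E$.*

*Proof.* Define

$$\varphi(x)=\tfrac12\bigl(|2^Ex|-|2^Ex-1|+1\bigr),\qquad\psi(x)=\varphi(x)|x|^{1/2}.$$

We have $\varphi(x)=0$ for $x\le0$ and $\varphi(x)=1$ for $x\ge2^{-E}$. In an execution that stays in range, $\varphi$ therefore agrees with every test and $\psi$ agrees with every square root. Both functions are Lipschitz with constant $2^{E+1}$.

Let $\Lambda=W2^{3E+2}$ and $\nu=E+2+\lceil T\log_2\Lambda\rceil$. Rescaling the quoted theorem gives rational functions of degree $O(\nu^2)$ that are within $2^{-\nu}$ of $\varphi$ and $\psi$ on $[-2^{E+1},2^{E+1}]$. Substitute them for the tests and square roots.

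We claim that the error at depth $i$ is at most $\Lambda^i2^{-\nu}$, which never exceeds $2^{-E-2}\le1/8$. Suppose that the operands of a node have errors at most $\eta=\Lambda^{i-1}2^{-\nu}$. The perturbed operands have magnitude at most $2^{E+1}$, and a perturbed divisor has magnitude at least $2^{-E-1}$. The error of the result is then at most:

- $W\eta$ for a sum;
- $2^{E+2}\eta$ for a product;
- $2^{3E+2}\eta$ for a quotient;
- $2^{E+1}\eta+2^{-\nu}$ for a test or a square root.

Each bound is at most $\Lambda\eta$, which proves the claim.

Each level of the new circuit multiplies the largest degree by at most $\max(W,O(\nu^2))$. Since $T\le W$, this factor is $(WE)^{O(1)}$. ∎

*Proof of Theorem 1.* Use the matrices $A(t(\beta))$. By averaging, some deterministic circuit succeeds on at least two thirds of them.

For (a), pair the strings that differ only in $\beta_r$. The circuit succeeds on both members of at least $2^r/6$ pairs. The parameters of a pair are the endpoints of an interval of length $B^{1-r}$, and these intervals are disjoint.

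Consider the output that indicates whether selection number $r$ is column $(r,1)$. By Lemma 2, it equals $\beta_r$ whenever the circuit succeeds. Let $F$ be its approximation from Lemma 3. The function $F-\frac12$ has opposite signs at the ends of each of the intervals, so it has a zero or a pole in each. Hence $(WE)^{O(T)}\ge\deg F\ge2^r/12$, which proves (a).

For (b), pass each output through a test. This adds one to the span and at most triples the work; let $T$ and $W$ denote the new values. Once the outcomes of all tests at depths below $i$ are fixed, the operands of the tests at depth $i$ are rational functions of $t$ of degree at most $W^T$. Those that are not identically zero have at most $2W^{T+1}$ zeros and poles in total. The tests at depth $i$ therefore have at most $4W^{T+1}+1$ joint outcomes.

It follows that the circuit returns at most $(4W^{T+1}+1)^T$ different permutations along the line. By Lemma 2 it must return at least $\frac23\cdot2^r$. ∎

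## 4. Approximating V-BLAST with a Polylogarithmic Span

The matrices of Lemma 2 are exponentially ill-conditioned. From now on we assume that the 2-norm condition number of $A$ is at most $\kappa$.

**Theorem 4.** *Fix $\kappa>1$ and $\rho>\rho_*(\kappa)$. For matrices with condition number at most $\kappa$, a $\rho$-approximate permutation can be computed deterministically with $O(mn^2+n^3\log n)$ operations and span $O(\log m+\log^3n)$, even if every operation has at most two operands. For integer matrices, this task is in NC.*

The algorithm rests on the fact that a constant fraction of the remaining columns is always safe to select.

**Lemma 5.** *Let $0<\varepsilon<1$, and suppose that $u\ge1$ columns lie outside $S$. The $\lceil\varepsilon u\rceil$ smallest values of $v(j\mid S)$ are at most $\sigma(\kappa^2)\operatorname{opt}(M)/(1-\varepsilon)$.*

*Proof.* The determinant of $M/S$ is the product of the pivots of any ordering of $M/S$. By (1), it is at most $\operatorname{opt}(M)^u$.

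Let $h=\kappa^2$. By interlacing, the eigenvalues of $M/S=(A_U^TA_U)^{-1}$ can be written as $\lambda h^{\theta_i}$ with $0\le\theta_i\le1$. Let $\theta$ be the mean of the $\theta_i$. Convexity gives $h^{\theta_i}\le1+\theta_i(h-1)$, and we obtain Specht's inequality,

$$\frac{\operatorname{tr}(M/S)}u\le\lambda\bigl(1+\theta(h-1)\bigr)\le\sigma(h)\lambda h^\theta=\sigma(h)\det(M/S)^{1/u}\le\sigma(h)\operatorname{opt}(M).$$

More than $(1-\varepsilon)u$ diagonal elements are at least as large as the one of rank $\lceil\varepsilon u\rceil$, and the claim follows. ∎

*Proof of Theorem 4.* Choose $\varepsilon>0$ with $\rho_*(\kappa)/(1-\varepsilon)\le\rho$, and form $A^TA$ once. In each round, compute the diagonal of $G^{-1}$, where $G=A_U^TA_U$, and select the $\lceil\varepsilon|U|\rceil$ columns with the smallest values, in any order. Selections within a round can only lower the pivots that follow, so Lemma 5 bounds every pivot. There are at most $1+\varepsilon^{-1}\ln n$ rounds. Exact inversion of integer matrices is in NC [3, 6], which proves the last claim.

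To bound the work, approximate $G^{-1}$ by the Newton–Schulz iteration

$$X_0=I/\operatorname{tr}G,\qquad X_{k+1}=X_k(2I-GX_k).$$

We have $I-GX_k=(I-G/\operatorname{tr}G)^{2^k}$. Hence $(1-\varepsilon)G^{-1}\preceq X_k\preceq G^{-1}$ once $2^k\ge n\kappa^2\ln(1/\varepsilon)$. Ranking the columns by the diagonal of $X_k$ gives cost at most $\sigma(\kappa^2)\operatorname{opt}(M)/(1-\varepsilon)^2\le\rho^2\operatorname{opt}(M)$.

A round consists of $O(\log n)$ matrix products and one sort, so its span is $O(\log^2n)$. The dimensions decrease geometrically, which gives the bound on the work. ∎

### 4.1 Comparison with an Arbitrary Ordering

The Kantorovich inequality states that $M_{jj}(M^{-1})_{jj}\le(\kappa+\kappa^{-1})^2/4$. In every ordering, the pivot of column $j$ lies between $1/(M^{-1})_{jj}$ and $M_{jj}$. Every permutation is therefore $\frac12(\kappa+\kappa^{-1})$-approximate. Theorem 4 improves on this factor for every $\kappa>1$, but only modestly, since $\rho_*(\kappa)\sim\kappa/\sqrt{2e\ln\kappa}$ for large $\kappa$.

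| $\kappa$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $\frac12(\kappa+\kappa^{-1})$ | 1.25 | 5.05 | 50.0 | 500 |
| $\rho_*(\kappa)$ | 1.12 | 2.88 | 20.0 | 163 |

The next section shows that no NC algorithm does better, unless $\mathrm P=\mathrm{NC}$.

## 5. Hardness Below the Threshold

**Theorem 6.** *Fix $\kappa>1$ and $1\le\rho<\rho_*(\kappa)$. Given a Boolean circuit with $s$ gates of fan-in at most two, and an input to it, one can construct in logarithmic space a square integer matrix $A$ of order $O(s)$ such that:*

- *the condition number of $A$ is at most $\kappa$;*
- *$A$ has $O(1)$ nonzeros in each row and column, each of magnitude $O(1)$;*
- *the value of the circuit can be recovered in NC from $A$ and any $\rho$-approximate permutation of $A$.*

*The implied constants depend only on $\kappa$ and $\rho$.*

Circuit evaluation is P-complete [8], so computing a $\rho$-approximate permutation is P-hard. In particular, exact V-BLAST is P-hard for condition numbers arbitrarily close to 1. Because the reduction has linear size, parallel time $O(n^{1-c})$ on polynomially many processors, with $0<c<1$, would let us evaluate every circuit of size $s$ in parallel time $O(s^{1-c})$.

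By continuity, we can choose $1<h<\kappa^2$ and $0<\theta<1$ such that the means

$$a=1+\theta(h-1),\qquad g=h^\theta$$

satisfy $a>\rho^2g$. Fix $g<g'<\bar g$ and $\underline a<a$ with $\underline a>\rho^2\bar g$. We construct a matrix $M$ with eigenvalues in $[1,h]$ in which a pivot stays above $\underline a$ until certain other columns are selected, and then drops below $\bar g$.

### 5.1 Gates and Wires

Each gate is a small symmetric matrix with eigenvalues in $[1,h]$. Its last index is the output and its other indices are inputs. Let $\tau=(h-1)/(h+1)$ and

$$q=\frac{h+a}{h+2-a}=\frac{1+\theta\tau}{1-\theta\tau}.$$

By convexity, $\ln q=2\operatorname{artanh}(\theta\tau)\le2\theta\operatorname{artanh}\tau=\theta\ln h$. Thus $q\le g$.

**OR.** The matrix is $I+(h-1)xx^T$, where $x\in\mathbb R^3$ is a unit vector with $x_1^2=x_2^2=(1-\theta)/2$. Computing principal minors gives

$$v(3\mid\emptyset)=a,\qquad v(3\mid1)=v(3\mid2)=\frac{1+(h-1)(1+\theta)/2}{1+(h-1)(1-\theta)/2}=q .$$

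**AND.** The matrix is $hI-(h-1)xx^T$, where $x\in\mathbb R^3$ is a unit vector with $x_1^2=x_2^2=\theta h/(h+a)$. Such a vector exists because $2\theta h\le h+a$. Put $y=h(a-1)/(h+a)$. The principal minors on $\{1\}$, $\{1,3\}$, $\{1,2\}$ and $\{1,2,3\}$ are $h-y$, $h(1+y)$, $h(h-2y)$ and $h^2$. Therefore

$$v(3\mid1)=v(3\mid2)=\frac{h(1+y)}{h-y}=a,\qquad v(3\mid1,2)=\frac h{h-2y}=q .$$

**Copy.** The matrix is the OR matrix with its second row and column deleted.

**Source.** The matrix is $[1]$.

Wires connect the gates. Let $w(\omega)=h$ for $|\omega|\le\pi\theta$ and $w(\omega)=1$ elsewhere on $[-\pi,\pi]$. Let $C_N$ be the $N$-by-$N$ Toeplitz matrix with entries $\frac1{2\pi}\int_{-\pi}^{\pi} w(\omega)\cos((i-j)\omega)\,d\omega$. Its eigenvalues lie in $[1,h]$, and its diagonal elements equal $a$. Szegő's theorem [9] states that

$$\lim_{d\to\infty}\frac{\det C_{d+1}}{\det C_d}=\exp\Bigl(\frac1{2\pi}\int_{-\pi}^\pi\ln w\Bigr)=g .$$

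We can therefore fix $d\ge1$ and a vector $p\in\mathbb R^{d+1}$, with last entry 1, such that $p^TC_{d+1}p\le g'$. The same bound holds for every shift of $p$ inside a larger $C_N$. Once the first $d$ indices of a wire are selected, all the others can follow in order with pivots at most $g'$, however long the wire is.

Finally, let $\gamma=\|p\|_1\ge1$, and choose an integer $k$ so large that

$$\sqrt a-\sqrt{h/k}\ge\sqrt{\underline a},\qquad\sqrt{g'}+2\gamma\sqrt{h/k}\le\sqrt{\bar g}.\tag{2}$$

Put $K=2dk$ and $N=Kk$.

### 5.2 Assembling a Network

A *network* is a directed multigraph, possibly with cycles, in which every vertex has out-degree at most two. Each vertex is a source (in-degree 0), a copy (in-degree 1), or an AND or OR vertex (in-degree 2). We call both vertices and edges *elements*. The predecessor of an edge is its tail, and the predecessors of a vertex are its incoming edges.

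A set $Z$ of elements *triggers* every source, every AND vertex with both predecessors in $Z$, and every edge, copy or OR vertex with a predecessor in $Z$. The network *fires* if its elements can be listed so that each is triggered by the set of earlier ones.

We join the gates and wires along mutually orthogonal subspaces, which keeps the spectrum in $[1,h]$. Give each vertex a block of $K$ coordinates and each edge a block of $N$ coordinates. Split each block into groups of $k$ coordinates, and call the normalized indicator vector of a group a *port*. A vertex has $2d$ ports and lends $d$ of them to each outgoing edge, using disjoint sets for distinct edges. An edge has $K$ ports and lends all of them to its head.

For an element $z$, define three subspaces:

- $X_z$ is the span of its coordinate vectors;
- $F_z\subseteq X_z$ is the span of the ports it lends;
- $I_z$ is the span of the ports it borrows.

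The borrowed ports and the coordinate vectors form an orthonormal basis of $I_z\oplus X_z$. In this basis we define a quadratic form $\Gamma_z$. For an edge, its matrix is $C_{d+N}$, with the borrowed ports first. For a vertex, its matrix is the direct sum of $K$ instances of the gate matrix. Instance $i$ has the $i$th coordinate of the block as its output and the $i$th ports of the incoming edges as its inputs.

Let $H_z=I_z\oplus(X_z\cap F_z^\perp)$, and let $\Pi_z$ be the orthogonal projector onto $H_z$. Every lent port is borrowed exactly once, so $\mathbb R^n$ is the orthogonal direct sum of the $H_z$. Define the symmetric matrix $M$ by

$$x^TMx=\sum_z\Gamma_z(\Pi_zx).\tag{3}$$

Its eigenvalues lie in $[1,h]$. We write $S(Z)$ for the union of the blocks of the elements in $Z$.

**Lemma 7.** *Let $Z$ be a set of elements and let $z\notin Z$.*

*(i) If $Z$ does not trigger $z$, then $v(j\mid S(Z))\ge\underline a$ for every $j$ in the block of $z$.*

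*(ii) If $Z$ triggers $z$, then selecting the block of $z$ in its natural order after $S(Z)$ gives pivots at most $\bar g$.*

*Proof.* The projection of a coordinate vector onto $F_z$ has norm at most $1/\sqrt k$. Also, $\sqrt{\Gamma_z(x)}$ and $\sqrt{x^TMx}$ are norms bounded by $\sqrt h\,\|x\|$.

(i) Let $x=e_j+x'$ with $x'$ supported on $S(Z)$. The vector $\Pi_zx'$ is a combination of ports borrowed from elements of $Z$. We claim that $\Gamma_z(e_j+\Pi_zx')\ge a$. If $z$ is an edge, then $\Pi_zx'=0$ and the value is $a$. If $z$ is a vertex, the gate instance whose output is $j$ contributes at least $a$ by Section 5.1, and the other instances contribute nonnegative amounts.

The vector $\Pi_zx$ differs from $e_j+\Pi_zx'$ by the projection of $e_j$ onto $F_z$. Hence

$$\sqrt{x^TMx}\ge\sqrt{\Gamma_z(\Pi_zx)}\ge\sqrt a-\sqrt{h/k},$$

and (2) gives the claim.

(ii) Let $j$ be in the block of $z$. Section 5.1 gives a vector $x$ with $\Gamma_z(x)\le g'$ that equals $e_j$ plus a combination of earlier coordinates of the block and of ports borrowed from $Z$. Its component in $X_z$ has 1-norm at most $\gamma$: for an edge $x$ is a shift of $p$, and for a vertex that component is $e_j$.

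Let $f$ be the projection of $x$ onto $F_z$. Then $\|f\|\le\gamma/\sqrt k$ and $x-f\in H_z$. Therefore

$$\sqrt{x^TMx}\le\sqrt{\Gamma_z(x-f)}+\sqrt h\,\|f\|\le\sqrt{g'}+2\gamma\sqrt{h/k}\le\sqrt{\bar g}.$$

The pivot of $j$ is at most $x^TMx$. ∎

### 5.3 The Reduction

*Proof of Theorem 6.* Make the circuit monotone by computing every gate together with its negation [8]. Turn each true input into a source, and each false input into a copy fed by the output gate. Replace large fan-outs by binary trees of copies. The result is a network with $O(s)$ elements.

If the output is true, the network fires. We first list the elements that evaluate to true, including the output. We then list the false inputs, and then all remaining elements in topological order. Lemma 7(ii) gives $\operatorname{opt}(M)\le\bar g$.

If the output is false, the elements that evaluate to true form a proper subset $Z$ that triggers nothing outside itself. Lemma 7(i) and (1) give $\operatorname{opt}(M)\ge\underline a$.

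It remains to produce $A$. By (3), $M^{-1/2}$ is the sum over $z$ of the inverse square root of the restriction of $M$ to $H_z$, extended by zero. Each summand is supported on the blocks of $z$ and its predecessors. It comes from a finite list of matrices that depends only on $\kappa$ and $\rho$. Round the matrices in this list to multiples of $1/D$, and let $\tilde A$ be the resulting sum.

Each row and column of $\tilde A-M^{-1/2}$ has $O(1)$ nonzeros, each of size $O(1/D)$. Its 2-norm is therefore $O(1/D)$, independently of the network. Hence

$$(1-\zeta)M\preceq(\tilde A^T\tilde A)^{-1}\preceq(1+\zeta)M,\qquad\zeta=O(1/D).$$

Since $h<\kappa^2$, a sufficiently large constant integer $D$ makes the condition number of $\tilde A$ at most $\kappa$ and gives $\rho^2(1+\zeta)\bar g<(1-\zeta)\underline a$. The integer matrix $A=D\tilde A$ can be assembled from the fixed list in logarithmic space.

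A $\rho$-approximate ordering of $\tilde A$ has cost at most $\rho^2(1+\zeta)\bar g$ if the output is true, and at least $(1-\zeta)\underline a$ otherwise. Its pivots are ratios of principal minors, so they can be computed in NC and compared with a fixed rational number between these two bounds. ∎

## 6. Approximating V-BLAST with Tournaments

Tournament pivoting [7] selects $b$ columns at a time using a reduction tree. We use the following formulation.

A *tournament with block size $b$* is played on a full binary tree of any shape, fixed in advance. Its leaves partition the column indices into fixed sets of between $b$ and $2b$ indices. A leaf picks $b$ of its own columns of $L$, and an internal node picks $b$ of the $2b$ columns picked by its children. The root also orders its picks, which become the next $b$ selections. The remaining columns are then projected orthogonally to these, and the next tournament begins.

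A node may use any rule that depends on indices, on random bits, and on the inner products among all the columns in its subtree. This includes column-pivoted QR and V-BLAST itself.

**Theorem 8.** *Fix $\kappa>1$, and consider matrices with condition number at most $\kappa$.*

*(a) Fix $\rho>\rho_*(\kappa)$. Let every node pick its $b$ shortest columns, and switch to exact V-BLAST when $O(b)$ columns remain. The result is $\rho$-approximate.*

*(b) Fix $1\le\rho<\rho_*(\kappa)$. There are constants $b_0$ and $C$ with the following property. Let $b>b_0$, and let $n\ge Cb$ be a multiple of $b_0$. For every tournament with block size $b$ on $n$ columns, there is a matrix on which, with probability at least $2/3$, its $b$ selections cannot be extended to a $\rho$-approximate permutation.*

Part (b) needs no complexity assumption and places no limit on the computation performed at a node.

*Proof.* For (a), the root obtains the $b$ shortest columns overall. With $\varepsilon$ as in the proof of Theorem 4, Lemma 5 bounds their pivots while at least $b/\varepsilon$ columns remain. By (1), exact V-BLAST on the remaining columns has cost at most $\operatorname{opt}(M)$.

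For (b), let $b_0=K+N$ and $\ell=n/b_0-1$. For $1\le i\le\ell$, form a network from a directed cycle of $\ell$ vertices and a source with an edge into vertex $i$. Vertex $i$ is an OR vertex whose second input comes from the source. The other cycle vertices are copies. This network fires, so its matrix $M_i$ has $\operatorname{opt}(M_i)\le\bar g$. The input is $A=M_i^{-1/2}$, whose condition number is at most $\sqrt h<\kappa$.

The tree has at most $n/b$ leaves, so some leaf has depth at most $\log_2(n/b)$. Place the $b_0$ columns of the source and its edge in that leaf. Assign the columns of the cycle to the other indices in a way that does not depend on $i$.

The copy matrix is the OR matrix without its second input. By (3), the inner products among the columns of the cycle therefore do not depend on $i$. Fix the random bits. Every subtree hanging off the path from the chosen leaf to the root then makes the same picks for all $i$. Hence the picks of the root lie in a set $Y$ that does not depend on $i$ and satisfies

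$$|Y|\le b\bigl(2+\log_2(n/b)\bigr).$$

For a uniformly random $i$, the block of vertex $i$ meets $Y$ with probability at most $|Y|/\ell$. This is at most $1/3$ if $C$ is large enough. By averaging over the random bits, there is a fixed $i$ whose block misses $Y$ with probability at least $2/3$.

Suppose that it does miss $Y$. Since $b>b_0$, the root selects some column of the cycle. The first such column is preceded only by columns of the source and its edge, and these two elements trigger no element of the cycle except vertex $i$. By Lemma 7(i), its pivot is at least $\underline a>\rho^2\bar g\ge\rho^2\operatorname{opt}(M_i)$. ∎

## 7. Conclusions

The long critical path of V-BLAST algorithms is inherent in the problem. In exact arithmetic with polynomial work and exponent range, the optimal span is linear up to logarithmic factors, for the exact permutation and for very crude approximations alike. When the condition number is bounded, Specht's ratio determines the approximation factors achievable by the tournaments of Section 6 and, unless $\mathrm P=\mathrm{NC}$, by NC algorithms.

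These are worst-case results, and the constants in Sections 5 and 6 may be large. They do not rule out fast parallel orderings for particular distributions of matrices.

Two questions remain. Is the factor $\rho_*(\kappa)$ itself achievable in NC? And does the nearly linear bound of Theorem 1(a) hold with no restriction on the exponent range?
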